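# A cubic law for the thermodynamic cost of slow communication through Markov channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much energy must a physical channel dissipate to carry a message? We answer this to leading order at low rates, for any fixed finite-state Markov channel driven without feedback through smooth controls that move its stationary state nondegenerately. The receiver may see the whole trajectory, or any noisy or partial frame-by-frame record of it. A single frequency $A$, built from the friction tensor and the Fisher information rate of the record, governs the answer. If $A>0$, the least excess dissipation needed to send $b$ nats reliably in time $T$ is asymptotic to $(2\pi^2/3)\,b^3/(A^2T^2)$ thermal units as $b\to\infty$ and $b/T\to0$. The minimum is over all codes and all protocols, including fast and discontinuous ones. For analog signals decoded over long blocks, it follows that the least power scales as $(\text{precision}\times\text{squared speed})^{3/2}$ when that product is small, again with an exact constant. For uniformly noisy detectors, a positive minimum excess energy per bit exists exactly when the stationary statistics of the record do not depend on the input.

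## I. Introduction

Cells and computers spend much of their energy moving information from one place to another. To judge how well they do so, we need to know the least dissipation at which a given physical system can carry a given stream of data.

The classical theories leave this quantity undetermined. Shannon's formula for the Gaussian channel [1] constrains signal power, but Landauer observed that this power need not be dissipated, and that communication can be made arbitrarily cheap by slowing it down [2]. Finite-time thermodynamics gives the cost of a prescribed slow protocol through a friction tensor [3,4], but does not say which protocols to use as codewords.

Lahiri, Sohl-Dickstein and Ganguli [5] connected friction to Fisher information. They showed that power bounds the product of precision and squared signal speed, when a slow signal drives the channel directly and is estimated without bias from one microstate. They also asked what happens when signal histories or channel trajectories are taken into account. Bryant and Machta computed the cost per bit of weak signals at a given frequency in several linear media [6]. Tasnim, Freitas and Wolpert compared entropy production with single-symbol capacity [7]. Freitas, Harunari and Esposito proved a cost of at least one thermal unit per nat for independent symbols encoded by sudden switches between steady states [8]. For entire trajectories, however, entropy production is known not to bound the information rate [9]. None of these works finds the least dissipation over all protocols and codes.

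Here we find it at low rates, for the finite-state channels of Section II. We prove a coding theorem, with matching converse and construction, in which power is proportional to the cube of the rate unless the Fisher information rate of the record vanishes identically. Its coefficient compares the friction geometry of the channel with the information geometry of the record. From it we derive the optimal low-power relation between power, precision and speed when block coding is allowed.

The optimal spectrum comes from Shannon's water-filling [1]. The main work is to show that no protocol, however fast or strong, does better in the nonlinear channel, and that a receiver who cannot see the microstates can still attain the optimum. A cubic law for a different resource and model, the pump power of a detuned optical cavity, appears in [10].

## II. Senders, channels and receivers

The channel is a Markov jump process $X_t$ on $N$ states, with rate matrix $K(\lambda)$. The control $\lambda$ lies in a compact convex set $\Lambda\subset\mathbb R^n$ with nonempty interior. We make two assumptions throughout.

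1. On a neighborhood of $\Lambda$ the rates are $C^2$, and the allowed transitions form a fixed, strongly connected graph.
2. The stationary distribution $\pi(\lambda)$ is one-to-one on $\Lambda$ and has injective derivative there.

Some condition like the second is necessary. Switching between two settings with the same stationary state but different kinetics conveys information at no excess cost. We do not assume detailed balance.

The sender chooses a measurable protocol $\lambda:[0,T]\to\Lambda$ as a function of the message, without observing the channel. The state distribution obeys $\dot p=pK(\lambda(t))$, and $p(0)$ does not depend on the message.

The receiver has a detector that works in frames. We take the frame length as the unit of time and $T$ to be an integer. The output $Y_k$, in a standard Borel space, is a fixed function of the path on $[k-1,k]$ and of fresh independent noise. This includes complete trajectories, periodic snapshots, coarse-grained states, counts of selected transitions and noisy time averages. The message is decoded from the record $Y=(Y_1,\dots,Y_T)$.

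## III. Dissipation, friction and the information rate

Write $f_i=p_i/\pi_i(\lambda)$. The cost of a protocol is its exact excess, or nonadiabatic, entropy production [11]:

$$
\Sigma=\int_0^T\!\sigma\,dt,\qquad 
\sigma=\sum_{i\ne j}\pi_iK_{ij}\Big[f_i\ln\frac{f_i}{f_j}-f_i+f_j\Big]. \tag{1}
$$

The linear terms sum to zero and are included to make each summand nonnegative. At inverse temperature $\beta$, the mean excess power is $\mathcal P=\Sigma/\beta T$. Under detailed balance, $\Sigma/\beta$ is the dissipated work. In general $\Sigma$ is at most the total entropy production, so our lower bounds apply to that as well. As in [5], only dissipation in the channel is counted.

Let $\phi_\mu(i)=\partial_\mu\ln\pi_i$. The friction tensor, in thermal units, is the symmetric part $g(\lambda)$ of

$$
\int_0^\infty\langle\phi_\mu(X_0)\,\phi_\nu(X_t)\rangle\,dt ,
$$

where the average is stationary at fixed $\lambda$. It is positive definite (Appendix B).

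Next, let $mJ_m(\lambda)$ be the Fisher information matrix for a constant $\lambda$ in $(Y_1,\dots,Y_m,X_m)$ given $X_0$, averaged over $X_0\sim\pi$. The Fisher information rate

$$J(\lambda)=\lim_{m\to\infty}J_m(\lambda)$$

exists for every detector (Appendix C). The two microstates enter only this definition, and the receiver is not given them. For complete trajectories $J$ equals

$$
J^X_{\mu\nu}=\sum_{i\ne j}\pi_iK_{ij}\,\partial_\mu\ln K_{ij}\,\partial_\nu\ln K_{ij},
$$

and $J\le J^X$ for every detector.

The two tensors combine into a frequency,

$$
A=\max_{\lambda\in\Lambda}\ \operatorname{tr}\sqrt{g^{-1/2}Jg^{-1/2}}. \tag{2}
$$

## IV. A coding theorem for dissipation

**Theorem 1.** Fix a channel and detector as in Section II, and let $\varepsilon>0$.

(a) There is a constant $C_\varepsilon$ such that, for every $T$, every $p(0)$ and every random protocol with mean dissipation $\langle\Sigma\rangle$,

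$$
I(\lambda;Y)\le\left[\frac{3(A+\varepsilon)^2\,T^2\langle\Sigma\rangle}{2\pi^2}\right]^{1/3}+C_\varepsilon\big(1+\langle\Sigma\rangle\big). \tag{3}
$$

(b) Suppose $A>0$. There is $c_\varepsilon>0$ such that, whenever $1/c_\varepsilon\le b\le c_\varepsilon T$, some code with at least $e^b$ messages, started from a common stationary state, has the following properties. Every message is decoded with error probability at most $e^{-c_\varepsilon b}$, and every codeword satisfies

$$
\Sigma\le(1+\varepsilon)\,\frac{2\pi^2}{3}\,\frac{b^3}{A^2T^2}.
$$

Suppose $A>0$, $b\to\infty$ and $b/T\to0$. If the error probability tends to zero, Fano's inequality gives $I\ge(1-o(1))b$. If also $\langle\Sigma\rangle=O(b^3/T^2)$, the last term of (3) is $o(b)$. Hence the least dissipation for reliable communication is

$$
\boxed{\ \Sigma_{\min}\sim\frac{2\pi^2}{3}\,\frac{b^3}{A^2T^2}\ } \tag{4}
$$

Taking $T\to\infty$ first, the theorem also gives the Shannon capacity at power $\mathcal P$:

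$$
\operatorname{Cap}(\mathcal P)\sim\left(\frac{3A^2\beta\mathcal P}{2\pi^2}\right)^{1/3},\qquad \mathcal P\to0. \tag{5}
$$

The exponent has a simple explanation. A signal of bandwidth $\omega$ carries of order $\omega$ nats per unit time once its squared amplitude reaches the noise level $\omega/J$. Friction then consumes a power of order $g\omega^2\cdot\omega/J$. Slowing down therefore helps twice: the control moves less often, and it need not move as far. This is why (4) falls as $T^{-2}$, whereas the cost of a fixed transformation falls as $T^{-1}$ [3].

For a broad class of channels, $A$ is bounded by relaxation times alone. Under detailed balance, let $q_a>0$ be the nonzero eigenvalues of $-K$, and $u^a$ the eigenvectors, orthonormal in $L^2(\pi)$. Put $c_a=\langle u^a\phi\rangle\in\mathbb R^n$. Following [5], let $\tau_{\min}$ be the infimum of $1/q_a$ over the modes with $c_a\neq0$, here taken over all of $\Lambda$.

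We say the control is *non-catalytic* if it never speeds up a transition and its reverse together:

$$(v\cdot\partial\ln K_{ij})(v\cdot\partial\ln K_{ji})\le0\quad\text{for all }v\in\mathbb R^n .$$

This holds for mass-action binding, and whenever each rate is a fixed nonincreasing function of the energy change of its transition.

**Corollary 2.** With detailed balance and non-catalytic control, $A\le n/\tau_{\min}$ for every detector. Reliable communication at $R$ nats per unit time therefore requires

$$
\beta\mathcal P\ge(1-o(1))\,\frac{2\pi^2}{3}\,\frac{\tau_{\min}^2R^3}{n^2},\qquad R\to0. \tag{6}
$$

*Proof.* Put $x_{ij}=v\cdot\partial\ln K_{ij}$. Detailed balance gives $x_{ij}-x_{ji}=v\cdot(\phi(j)-\phi(i))$, and also $g=\sum_ac_ac_a^{\mathsf T}/q_a$. Since $x_{ij}x_{ji}\le0$,

$$
v^{\mathsf T}J^Xv=\sum_{i<j}\pi_iK_{ij}(x_{ij}^2+x_{ji}^2)\le\sum_{i<j}\pi_iK_{ij}(x_{ij}-x_{ji})^2=\sum_aq_a(v\cdot c_a)^2\le\frac{v^{\mathsf T}gv}{\tau_{\min}^2}. \tag{7}
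$$

Each eigenvalue of the square root in (2) is thus at most $1/\tau_{\min}$. Now apply (3). ∎

## V. The optimal power–precision–speed relation

Now let the message be any signal $x:[0,T]\to\mathbb R$ with $x(0)=0$ and $T^{-1}\int\dot x^2dt\le V$. The sender maps the whole signal to a protocol, and the receiver forms an estimate $\hat x$ from the whole record. A scheme has precision $\mathrm{Prec}$ and power $\mathcal P$ if every such signal satisfies

$$
\mathbb E\,\frac1T\int_0^T(\hat x-x)^2dt\le\frac1{\mathrm{Prec}},\qquad \Sigma\le\beta\mathcal PT .
$$

**Theorem 3.** Suppose $A>0$. As $\mathrm{Prec}\,V\to0$ with $T^2\,\mathrm{Prec}\,V\to\infty$, the infimum of the power over all schemes obeys

$$
\beta\mathcal P_{\min}\sim\frac{2}{3\pi A^2}\,(\mathrm{Prec}\,V)^{3/2}. \tag{8}
$$

The single-observation bound of [5] is $\mathrm{Prec}\,V\le\beta\mathcal P/\tau_{\min}$. Theorem 3 shows that the same product remains the relevant quantity when memory and coding delay are allowed. Its best value at low power, however, is proportional to $\mathcal P^{2/3}$, which exceeds the linear bound by an unbounded factor.

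## VI. When a bit has a minimum price

It remains to interpret $A=0$. We call a detector *uniformly noisy* if, given the path in a frame, its output has a density between two fixed positive constants with respect to a fixed probability measure.

**Theorem 4.** For a uniformly noisy detector, the following are equivalent.

(i) $A=0$.

(ii) The stationary law of the record is the same for all $\lambda\in\Lambda$.

(iii) There is a constant $C$ such that $I(\lambda;Y)\le C(1+\langle\Sigma\rangle)$ for all durations, initial distributions and random protocols.

Condition (ii) is a strong form of perfect adaptation [12], in which all statistics of the output return to baseline under constant input. Such a receiver sees only transients, and reliable transmission of long messages then has a positive minimum cost per nat. In every other case the cost per nat vanishes as $R^2$.

## VII. Examples

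### A. Two-state receptors

Take binding rate $k_+e^\lambda$ and unbinding rate $k_-$, and observe the whole trajectory. There is one relaxation mode, with $q=k_+e^\lambda+k_-$. Only one of the two rates depends on $\lambda$, so the first inequality in (7) is an equality and $J=q^2g$. Thus $A=1/\tau_{\min}$, and (6) is attained.

Independent copies of the receptor exposed to the same ligand multiply $J$ and $g$ by the same factor, leaving $A$ unchanged. With $n$ copies and $n$ separately controlled ligands, $A=n/\tau_{\min}$. The constant in (6) is therefore sharp for every $n$.

### B. Cooperative spins

Consider the Glauber–Ising ring of [5], with coupling $\mathcal J$, overall rate $\alpha$ and a field in $[-h_0,h_0]$. At zero field, the control couples to a single mode, with $\tau=e^{2\beta\mathcal J}\cosh(2\beta\mathcal J)/\alpha$ [5]. There $x_{ij}=-x_{ji}$, so the first sum in (7) is half the second, and $J^X=g/2\tau^2$.

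For complete observation, $A\to1/(\sqrt2\,\tau)$ as $h_0\to0$, whatever the number of spins. The coefficient of $R^3$ in $\beta\mathcal P_{\min}$ tends to $4\pi^2\tau^2/3$. Ferromagnetic cooperativity thus raises the cost through the square of the relaxation time.

## VIII. Discussion

The comparison between friction and Fisher information introduced in [5] has an operational meaning once the information is that of the whole record. When $A>0$, it fixes the capacity at low power, and with it the best attainable combination of power, precision and speed. Both tensors are defined at constant input, so the limit can be computed without knowing a good code.

Our asymptotic statements hold for a fixed channel. The constants $C_\varepsilon$ and $c_\varepsilon$, and hence the range of rates where the cubic law is accurate, depend on that channel. The costs of the sender, detector and decoder are not included, nor is the housekeeping heat of a nonequilibrium steady state. Feedback, the optimal constant at zero delay, and the full capacity curve at high power remain open.

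# Appendices

## A. Outline

Appendix B collects estimates valid for arbitrary protocols. Appendix C constructs $J$ and proves two Gaussian limits. Appendices D and E prove the two parts of Theorem 1. Appendices F and G prove Theorems 3 and 4.

Constants $C,c>0$ may change from line to line. Unless subscripted, they depend only on the channel and detector. We write $D$ for relative entropy, and $\Sigma_U$ for the dissipation during an interval $U$.

## B. Estimates for arbitrary protocols

**Dissipation.** The bracket in (1) is at least $(\sqrt{f_i}-\sqrt{f_j})^2$. The $f_i$ are uniformly bounded, the graph is connected, and $\sum_i\pi_if_i=1$. Hence $\sigma\ge c|p-\pi|^2$. Since $\dot p=(p-\pi)K$,

$$
|p-\pi(\lambda)|^2+|\dot p|^2\le C\sigma . \tag{B1}
$$

These are crude versions of known lag bounds [13] and speed limits [14].

For a zero-sum row vector $y$, the vector $\delta=-\int_0^\infty ye^{tK}dt$ is the unique zero-sum solution of $\delta K=y$. Put $u_i=\delta_i/\pi_i$ and define

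$$
G_\lambda(y)=\tfrac12\sum_{i\ne j}\pi_iK_{ij}(u_i-u_j)^2=-\sum_j\frac{y_j\delta_j}{\pi_j}.
$$

This quadratic form is positive definite and continuous in $\lambda$. Expanding (1) near $p=\pi$, and separately substituting $y=v\cdot\partial\pi$, gives

$$
\sigma=G_\lambda(\dot p)\,\big(1+O(|p-\pi|)\big),\qquad G_\lambda(v\cdot\partial\pi)=v^{\mathsf T}gv. \tag{B2}
$$

**Locating the control.** For $x\in\mathbb R^N$, let $\theta(x)\in\Lambda$ minimize $|\pi(\theta)-x|$. Assumption 2 and compactness give $|\lambda-\lambda'|\le C|\pi(\lambda)-\pi(\lambda')|$ on $\Lambda$. It follows that $|\lambda-\theta(x)|\le C|\pi(\lambda)-x|$. For $t,t_0$ in an interval $U$, (B1) and Cauchy–Schwarz then give

$$
|\lambda(t)-\theta(x)|^2\le C\big[\sigma(t)+|U|\,\Sigma_U+|p(t_0)-x|^2\big]. \tag{B3}
$$

No regularity of the protocol is used.

**Likelihoods.** Let $P_\lambda,P_{\lambda'}$ be path laws with the same initial state. The protocols take values in a fixed compact neighborhood of $\Lambda$ on which assumption 1 holds. With $L=dP_\lambda/dP_{\lambda'}$ and any real $q$,

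$$
D(P_\lambda\|P_{\lambda'})\le C\!\int|\lambda-\lambda'|^2dt,\qquad \mathbb E_{\lambda'}L^q\le\exp\Big(C_q\!\int|\lambda-\lambda'|^2dt\Big). \tag{B4}
$$

To see this, write $r_{ij}=K_{ij}(\lambda)/K_{ij}(\lambda')$. In state $i$, relative entropy accumulates at rate $\sum_jK_{ij}(\lambda')(r_{ij}\ln r_{ij}-r_{ij}+1)$. Also, $L^q$ is a mean-one martingale times the exponential of the time integral of $\sum_jK_{ij}(\lambda')(r_{ij}^q-1-q(r_{ij}-1))$. Both rates are $O(|\lambda-\lambda'|^2)$.

Finally, under any protocol, all entries of the transition matrix over one frame are at least $c$. The dynamics therefore contracts zero-sum vectors at a uniform exponential rate.

## C. Information geometry of the record

### 1. The Fisher information rate

Fix a constant control $\theta$ and take the process to be stationary. The path score on $U=[a,a']$ is

$$
S_U=\sum_{\text{jumps }i\to j\text{ in }U}\partial\ln K_{ij}-\int_U\sum_{j\neq X_t}\partial K_{X_tj}\,dt .
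$$

It is the increment of a martingale $S_t$ with bounded jumps and bounded jump rates. Its covariance is $|U|J^X$. By Burkholder's inequality, $\mathbb E|S_U|^4\le C|U|^2$ for $|U|\ge1$.

For integer endpoints, set

$$O_U=(X_a,Y_{a+1},\dots,Y_{a'},X_{a'}),\qquad \hat S_U=\mathbb E[S_U\mid O_U].$$

Then $\hat S_U$ is the score of $O_U$ given $X_a$. It has covariance $|U|J_{|U|}\le|U|J^X$, and mean zero given the past up to time $a$.

Partition $U$ into intervals $U_j$ with integer endpoints. By the Markov property, $\sum_j\hat S_{U_j}$ is the conditional expectation of $S_U$ given all the $O_{U_j}$. Its projection onto functions of $O_U$ is $\hat S_U$. Hence $mJ_m$ is subadditive as a quadratic form, and

$$
\mathbb E\Big|\hat S_U-\sum_j\hat S_{U_j}\Big|^2=\sum_j|U_j|\operatorname{tr}J_{|U_j|}-|U|\operatorname{tr}J_{|U|}. \tag{C1}
$$

Subadditivity shows that $J_m\to J$, that $J\le J_m$, and that $J_{2^k}$ decreases.

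For fixed $m$, the covariance of $\hat S_{[0,m]}$ given $X_0$ is continuous in $\theta$. Indeed, with $L=dP_{\theta'}/dP_\theta$, the score at $\theta'$ is $\mathbb E_\theta[LS^{\theta'}\mid O]/\mathbb E_\theta[L\mid O]$. As $\theta'\to\theta$, the numerator and denominator converge in every $L^q$. The negative moments of the denominator stay bounded, by (B4) and Jensen's inequality.

Define $A_m$ by (2) with $J_m$ in place of $J$. Along $m=2^k$, the traces form a decreasing sequence of continuous functions on a compact set. The maximum in (2) is therefore attained, and

$$A_{2^k}\downarrow A. \tag{C2}$$

### 2. A Gaussian limit with some microstates revealed

Fix $m$. In a block $[0,\ell]$ of integer length, let $U_j=[(j-1)m,jm]$ for $j\le\ell/m$, and let $O^m=(O_{U_j})_j$. Write $P_{\lambda,i}$ for the law of $O^m$ given $X_0=i$. For continuous $e:[0,1]\to\mathbb R^n$, put

$$Z^m_\ell(e)=\ell^{-1/2}\sum_je(jm/\ell)\cdot\hat S_{U_j}.$$

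The next lemma is a form of Le Cam's local asymptotic normality [15].

**Lemma 1.** Let $\theta_\ell\to\theta$ in $\Lambda$, and compute the scores at $\theta_\ell$. Let $\lambda_\ell(t)=\theta_\ell+\ell^{-1/2}h_\ell(t/\ell)$ take values in $\Lambda$, with $h_\ell\to h$ in $L^2[0,1]$. Under $P_{\lambda_\ell,i}$, any finite family of the $Z_\ell^m(e)$ converges to a Gaussian family with means $\int e^{\mathsf T}J_m(\theta)h$ and covariances $\int e^{\mathsf T}J_m(\theta)\tilde e$. Moreover,

$$D(P_{\lambda_\ell,i}\|P_{\theta_\ell,i})\to\tfrac12\int_0^1h^{\mathsf T}J_m(\theta)h .$$

*Proof.* First suppose that $h$ is continuous and that the perturbation on $U_j$ is the constant $\delta_j=\ell^{-1/2}h(jm/\ell)$. In this step the protocol may leave $\Lambda$ slightly.

The likelihood ratio of $O^m$ is a product over segments. Expanding each path likelihood and conditioning on $O_{U_j}$ gives the factors $1+\delta_j\cdot\hat S_{U_j}+r_j$. Under $P_{\theta_\ell,i}$, the $r_j$ are martingale differences with $\mathbb Er_j^2=O(\ell^{-2})$.

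The $\hat S_{U_j}$ are martingale differences with bounded fourth moments. Their conditional covariances depend only on $X_{(j-1)m}$ and, continuously, on $\theta_\ell$. By uniform mixing, these covariances average to $mJ_m(\theta)$ on any fixed fraction of the block. The martingale central limit theorem gives the centered Gaussian limit under $P_{\theta_\ell,i}$. Expanding the logarithm shows that the log likelihood ratio is

$$Z_\ell^m(h)-\tfrac12\int h^{\mathsf T}J_mh+o_P(1).$$

Le Cam's third lemma [15] now gives the stated means under $P_{\lambda_\ell,i}$.

In general, approximate $h$ in $L^2$ by a continuous $\tilde h$. By (B4) and Pinsker's inequality, the two laws are asymptotically within $C\|h-\tilde h\|_2$ in total variation. So the Gaussian limit persists, as does the limit law of the likelihood ratio $L$ under $P_{\theta_\ell,i}$. By (B4), $L$ is bounded in $L^2$. Hence $\mathbb E[L\ln L]$ converges to its Gaussian value. ∎

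### 3. Removing the interior microstates

At a fixed $\theta$, define a statistic that uses only the record and the two endpoints:

$$\bar Z_\ell(e)=\ell^{-1/2}\,\mathbb E_\theta\Big[\int_0^\ell e(t/\ell)\cdot dS_t\ \Big|\ O_{[0,\ell]}\Big].$$

**Lemma 2.** In the setting of Lemma 1 with $\theta_\ell=\theta$, any finite family of the $\bar Z_\ell(e)$ converges to a Gaussian family with means $\int e^{\mathsf T}J(\theta)h$ and covariances $\int e^{\mathsf T}J(\theta)\tilde e$.

*Proof.* We use two conditionally independent hidden paths, a device from relative ergodic theory [16].

Extend the stationary process to all times. Let $\mathbf P$ be the stationary law under which $(X_k)_{k\in\mathbb Z}$ and $(X_k')_{k\in\mathbb Z}$ are independent samples from the conditional law given the two-sided record $Y$. Let $E$ be the shift-invariant event that they agree at some time. By Poincaré recurrence, on $E$ they almost surely agree infinitely often in both directions. Write $\hat S'_U$ for the score evaluated on $(X',Y)$.

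Let $U=[a,a']$ be a long interval. On $E$, the paths agree at $a+u$ and at $a'-w$ for some $u,w\in\{0,\dots,k_0\}$, except with a probability that tends to zero as $k_0\to\infty$, uniformly in $U$. When they do agree there, their scores on $[a+u,a'-w]$ coincide. For fixed $u,w$, (C1) gives

$$\|\hat S_U-\hat S_{[a+u,a'-w]}\|_2=o(|U|^{1/2}),$$

and likewise for $\hat S'$. Therefore $\mathbf 1_E(\hat S_U-\hat S_U')/|U|^{1/2}\to0$ in $\mathbf P$-probability as $|U|\to\infty$, uniformly in the position of $U$.

Let $\mathbf P_0$ be the law under which the paths are instead conditionally independent given $(X_0,Y)$. On $\{X_0=X_0'=i\}$ its density relative to $\mathbf P$ is $1/\Pr(X_0=i\mid Y)$, and the density vanishes when $X_0\ne X'_0$. Thus $\mathbf P_0$ is absolutely continuous and concentrated on $E$, and the convergence holds under $\mathbf P_0$. The fourth moment bound upgrades it to $L^2(\mathbf P_0)$. The mean squared difference of two conditionally independent copies is twice the mean conditional variance, so

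$$\|\hat S_U-\mathbb E[\hat S_U\mid X_0,Y]\|_2=o(|U|^{1/2}).$$

For $U\subset[0,\ell]$, conditioning also on $X_\ell$ can only reduce this error. The record outside $[0,\ell]$ then becomes irrelevant, by the Markov property. Hence

$$
\|\hat S_U-\mathbb E[\hat S_U\mid O_{[0,\ell]}]\|_2=o(|U|^{1/2}). \tag{C3}
$$

Now group the segments $U_j$ into $k$ consecutive pieces of nearly equal length, and modify $Z_\ell^m(e)$ in two steps.

- Replace $e$ by a constant on each piece. By orthogonality, the $L^2$ error is at most $C$ times the largest oscillation of $e$ on a piece.
- Replace the sum of scores in each piece by the score of that piece. By (C1) and orthogonality, the $L^2$ error is at most $\|e\|_\infty\sqrt{\operatorname{tr}(J_m-J)}$.

By (C3), the result is within $o(1)$ of a function of $O_{[0,\ell]}$. Also $\mathbb E[Z_\ell^m(e)\mid O_{[0,\ell]}]=\bar Z_\ell(e)+o(1)$ in $L^2$, by uniform continuity of $e$. Letting $\ell\to\infty$ and then $k\to\infty$ gives

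$$\limsup_\ell\|Z^m_\ell(e)-\bar Z_\ell(e)\|_2\le\|e\|_\infty\sqrt{\operatorname{tr}(J_m-J)}.$$

By (B4), the path law under $\lambda_\ell$ started at $i$ has an $L^2$-bounded density relative to the stationary law. So under that law too, the difference tends to zero in probability as $\ell\to\infty$ and then $m\to\infty$. Lemma 1 and $J_m\to J$ finish the proof. ∎

## D. The converse

We use the bound $I\le\mathbb E\,D(P_\lambda\|Q)$, valid for any reference law $Q$. As in universal coding [17], we build $Q$ from mixtures, using $D(P\|\sum_aw_aQ_a)\le D(P\|Q_a)-\ln w_a$.

### 1. One block

Consider a block $[0,\ell]$ and its rescaled dissipation $s=\ell^2\Sigma_{[0,\ell]}$. Let $[p]\in\mathbb Z^N$ be the coordinatewise integer part of $\sqrt\ell\,p$, and put $\theta_z=\theta(z/\sqrt\ell)$. Let $w(z)\propto(1+|z|^2)^{-N}$ be a probability distribution on $\mathbb Z^N$. By (B1), any two times in the block satisfy $\ell|p(t)-p(t')|^2\le Cs$. Therefore

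$$
-\ln w\big([p(t)]-[p(t')]\big)\le C+N\ln(1+s). \tag{D1}
$$

**Lemma 3.** Fix $m$ and $\nu\ge2$. For all sufficiently large multiples $\ell$ of $m$, and all $z$ and $i$, there is a law $Q_{z,i}$ for $O^m$ such that every protocol and every $p(0)$ with $[p(0)]=z$ satisfy

$$
D(P_{\lambda,i}\|Q_{z,i})\le\frac{2A_m\nu}{3\pi}+C\ln\nu+\Big(\frac1{2\nu^2}+\frac C{\nu^3}\Big)s. \tag{D2}
$$

The constant $C$ does not depend on $m$ or $\nu$.

*Proof.* **Step 1: large dissipation.** Cut the block into $k\le\ell$ equal pieces, starting at times $t_0,\dots,t_{k-1}$. Draw a random walk $z_0=z,z_1,\dots,z_{k-1}$ with step law $w$, and hold the control at $\theta_{z_j}$ on piece $j$. Let $Q'$ be the resulting mixture.

Keep only the term with $z_j=[p(t_j)]$. Then (B3), (B4) and (D1) give

$$D(P_{\lambda,i}\|Q')\le k\,[C+N\ln(1+s)]+C(1+s/k^2).$$

Choose $k$ so that $C/k^2\le1/8\nu^2$. Bounding the logarithm by a linear function, we obtain

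$$
D(P_{\lambda,i}\|Q')\le\frac{s}{4\nu^2}+C_\nu . \tag{D3}
$$

The same argument applies to the record on an interval shorter than $\ell$.

For $s\ge s_0:=4\nu^2C_\nu$, (D3) implies (D2). Averaging two reference laws costs only $\ln2$, so it suffices to find a second law that works for $s\le s_0$.

**Step 2: a reference law for small dissipation.** Suppose no such law exists along some sequence $(\ell,z_\ell,i)$ with $\ell\to\infty$. Pass to a subsequence on which $\theta_\ell:=\theta_{z_\ell}\to\theta$. Choose a basis $v_r$ with

$$v_r^{\mathsf T}g(\theta)v_{r'}=\delta_{rr'},\qquad v_r^{\mathsf T}J_m(\theta)v_{r'}=a_r^2\delta_{rr'},\qquad a_r\ge0.$$

Then $\sum_ra_r\le A_m$. For each $r$ with $a_r>0$, put $\kappa_r=a_r\nu/\pi$, and define test functions and variances by

$$
\begin{aligned}
e_{r0}&=v_r/a_r, & \gamma_{r0}&=\nu^3,\\
e_{rk}(u)&=\sqrt2\cos(\pi ku)\,v_r/a_r,\quad & \gamma_{rk}&=\max(1,\kappa_r^2/k^2)\quad(k\ge1).
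\end{aligned}
$$

Let

$$\psi(Z)=\tfrac12\sum_{r,k}\big[(1-1/\gamma_{rk})Z_{rk}^2-\ln\gamma_{rk}\big].$$

Only finitely many terms are nonzero, and $\psi$ is bounded below. For a standard Gaussian vector $\xi$ we have $\mathbb Ee^{\psi(\xi)}=1$.

Put $\psi_\Gamma=\min(\psi,\Gamma)$. Choose $\Gamma$ so large that $\mathbb E\psi_\Gamma(x+\xi)\ge\mathbb E\psi(x+\xi)-1$ whenever $|x|^2\le C(1+s_0)$, with the constant of (D5) below. Define

$$dQ_\ell\propto\exp\psi_\Gamma\big((Z^m_\ell(e_{rk}))_{r,k}\big)\,dP_{\theta_\ell,i}.$$

By Lemma 1, the normalizing integral has a limit that is at most one. By supposition, there are inputs $(p_\ell(0),\lambda_\ell)$ with $s_\ell\le s_0$ that violate (D2) for $Q_\ell$. We may assume $s_\ell\to s$.

**Step 3: these inputs have a regular limit.** For $u\in[0,1]$ define

$$
h_\ell=\sqrt\ell\,(\lambda_\ell(\ell u)-\theta_\ell),\quad 
y_\ell=\sqrt\ell\,(p_\ell(\ell u)-\pi(\theta_\ell)),\quad 
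\tilde y_\ell=\sqrt\ell\,(\pi(\lambda_\ell(\ell u))-\pi(\theta_\ell)).
$$

Equations (B3) and (B1) give

$$\|h_\ell\|_2^2\le C(1+s_\ell),\qquad\|y_\ell-\tilde y_\ell\|_2^2\le Cs_\ell/\ell^2,\qquad\|y_\ell'\|_2^2\le Cs_\ell .$$

Since $|\tilde y_\ell|\le C|h_\ell|$, the sequence $y_\ell$ is bounded in the Sobolev space $H^1$. Along a subsequence it converges to some $y$, uniformly and weakly in $H^1$. Then $\tilde y_\ell\to y$ in $L^2$.

Assumption 2 gives $|h_\ell|\le C|\tilde y_\ell|$, so $|h_\ell|^2$ is uniformly integrable. Also $\lambda_\ell(\ell u)\to\theta$ in measure. Hence $\tilde y_\ell-h_\ell\cdot\partial\pi(\theta)\to0$ in $L^2$. As $\partial\pi(\theta)$ is injective, $h_\ell$ converges in $L^2$ to some $h\in H^1$ with $y=h\cdot\partial\pi(\theta)$.

The set $E_\ell$ on which $|\lambda_\ell-\theta_\ell|\le\ell^{-1/4}$ has measure tending to one. On it, $p_\ell-\pi(\lambda_\ell)\to0$ uniformly, so (B2) gives $\ell^3\sigma=(1+o(1))G_\theta(y_\ell')$. Moreover $\mathbf 1_{E_\ell}y_\ell'\to y'$ weakly in $L^2$. Since $s_\ell=\int_0^1\ell^3\sigma\,du$, weak lower semicontinuity yields

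$$
\int_0^1h'^{\mathsf T}g(\theta)h'\,du\le s. \tag{D4}
$$

Thus the friction formula bounds the limit, although the protocols themselves may be discontinuous.

**Step 4: evaluating the relative entropy.** Let $x_{rk}=\int e_{rk}^{\mathsf T}J_m(\theta)h$. Apply Parseval's identity to the cosine series of $h$ and the sine series of $h'$. Using $J_m\le J^X$ and (D4), we get

$$
\sum_{r,k}x_{rk}^2=\int h^{\mathsf T}J_mh\le C(1+s),\qquad\sum_{r,\,k\ge1}\frac{k^2}{\kappa_r^2}x_{rk}^2\le\frac s{\nu^2}. \tag{D5}
$$

By Lemma 1,

$$
\begin{aligned}
\limsup_\ell D(P_{\lambda_\ell,i}\|Q_\ell)&\le\tfrac12\sum_{r,k}x_{rk}^2-\mathbb E\psi(x+\xi)+1\\
&=1+\sum_{r,k}\Big[\frac{x_{rk}^2}{2\gamma_{rk}}+\frac12\Big(\ln\gamma_{rk}-1+\frac1{\gamma_{rk}}\Big)\Big].
\end{aligned}
$$

The terms with $k=0$ total at most $C(1+s)/\nu^3+\frac{3n}2\ln\nu$. For $k\ge1$ we have $1/\gamma_{rk}\le k^2/\kappa_r^2$, so the quadratic terms total at most $s/2\nu^2$. The remaining terms decrease in $k$. For each $r$, their sum is at most

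$$\kappa_r\int_0^1\tfrac12(-2\ln u-1+u^2)\,du=\tfrac23\kappa_r .$$

Since $\sum_r\kappa_r\le A_m\nu/\pi$, this contradicts the violation of (D2), provided the constant there is large enough. ∎

### 2. Proof of Theorem 1(a)

Divide $[0,T]$ into blocks of length $\ell$ and a shorter remainder. Give the receiver the additional microstates in $O^m$ on each full block. This can only increase the information.

Define $Q$ as follows. Draw $X_0$ from $p(0)$. Draw a random walk $z_0,z_1,\dots$ with step law $w$, starting from $z_0=[p(0)]$, which is common to all messages. Generate block $j$ from $Q_{z_j,X_{j\ell}}$, and generate the remainder from the corresponding law $Q'$.

For a given protocol, keep only the term $z_j=[p(j\ell)]$. By (D1) and the inequality $\ln(1+s)\le3\ln\nu+(1+s)/\nu^3$, the cost of each step of the walk is absorbed into the constants of (D2). The chain rule, (D2) and (D3) then give

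$$
I(\lambda;Y)\le\frac T\ell\Big(\frac{2A_m\nu}{3\pi}+C\ln\nu\Big)+\Big(\frac1{2\nu^2}+\frac C{\nu^3}\Big)\ell^2\langle\Sigma\rangle+C_\nu .
$$

Choose $A'>A$ and $\eta>0$ with $(1+\eta)^3A'^2\le(A+\varepsilon)^2$. By (C2), choose $m$ with $A_m<A'$, and then choose $\nu$ large. Let $\ell$ be the multiple of $m$ nearest to $\nu/\omega$. There is $\omega_0>0$ such that every $\omega\in(0,\omega_0]$ gives

$$
I(\lambda;Y)\le(1+\eta)\Big[\frac{2A'\omega T}{3\pi}+\frac{\langle\Sigma\rangle}{2\omega^2}\Big]+C_\nu .
$$

The bracket is smallest at $\omega^3=3\pi\langle\Sigma\rangle/2A'T$, where it equals $(3A'^2T^2\langle\Sigma\rangle/2\pi^2)^{1/3}$. If this $\omega$ is at most $\omega_0$, (3) follows, with $\omega\to0$ when $\langle\Sigma\rangle=0$. Otherwise $T\le C_\varepsilon\langle\Sigma\rangle$, and the choice $\omega=\omega_0$ gives (3). ∎

## E. Codes attaining the bound

### 1. The input ensemble

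Let $\theta$ attain the maximum in (2). Choose $v_r$ and $a_r$ as in Appendix D, now for $g(\theta)$ and $J(\theta)$, so that $\sum_ra_r=A$. Fix a large $\nu$ and put $\kappa_r=a_r\nu/\pi$. For $1\le k<\kappa_r$ define

$$
e_{rk}(u)=\sqrt2\sin(\pi ku)\,\frac{v_r}{a_r},\qquad h_x=\sum_{r,k}x_{rk}e_{rk},\qquad 
\chi(x)=\int h_x'^{\mathsf T}g\,h_x'=\nu^2\sum_{r,k}\frac{k^2}{\kappa_r^2}x_{rk}^2 .
$$

Take the $x_{rk}$ to be independent centered Gaussians with the water-filling variances $\kappa_r^2/k^2-1$. With independent standard Gaussian noise $\xi$,

$$
I_0:=I(x;x+\xi)=\sum_{r,k}\ln\frac{\kappa_r}k=\frac{A\nu}\pi+O(\ln\nu),\qquad\mathbb E\chi\le\frac{2A\nu^3}{3\pi}. \tag{E1}
$$

Let $\iota(x,\zeta)$ be the information density of this Gaussian channel. Let $\rho$ be the law of $x$ conditioned on $\chi(x)\le\Gamma$, and let $d$ be $\iota$ clipped to $[0,\Gamma]$. Conditioning does not increase $\mathbb E\chi$. For large $\Gamma$,

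$$
\mathbb E_\rho\,d(x,x+\xi)\ge I_0-1,\qquad\int e^{d(x,\zeta)}\rho(dx)\le3\quad\text{for all }\zeta. \tag{E2}
$$

The second bound holds because $e^d\le1+e^\iota$, the Gaussian average of $e^\iota$ over $x$ is one, and $\rho$ is at most twice the Gaussian law.

We must keep the protocol inside $\Lambda$, even if $\theta$ lies on its boundary. Let $h_*$ be a large fixed multiple of a vector from $\theta$ to an interior point. By convexity, for large $\ell$ and all $x$ in the support of $\rho$, the protocol

$$\lambda(t)=\theta+\ell^{-1/2}\big(h_*+h_x(t/\ell)\big),\qquad0\le t\le\ell,$$

stays in $\Lambda$. It begins and ends at the idle setting $\theta+\ell^{-1/2}h_*$.

A codeword consists of $B$ such blocks, with coefficients $x^1,\dots,x^B$ drawn independently from $\rho$, followed by idling. Different codewords are drawn independently. The channel starts in the stationary state of the idle setting.

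### 2. Dissipation

Let $\Pi(t',t)$ be the propagator of the master equation. The protocol is continuous and piecewise smooth, so

$$p(t)-\pi(\lambda(t))=-\int_0^t\dot\pi(t')\,\Pi(t',t)\,dt' .$$

We have $\dot\pi=O(\ell^{-3/2})$, and $\Pi$ contracts zero-sum vectors exponentially. Therefore $p-\pi=O(\ell^{-3/2})$ and $\sigma=O(\ell^{-3})$ throughout. The final idle period contributes $O(\ell^{-3})$ in total.

Suppose $t$ is at least $\sqrt\ell$ past the start of its block, at relative position $u$. For $t'\in[t-\sqrt\ell,t]$ we have $\ell^{3/2}\dot\pi(t')=h_x'(u)\cdot\partial\pi(\theta)+o(1)$. For fixed $t-t'$ we have $\Pi(t',t)\to e^{(t-t')K(\theta)}$. Dominated convergence and multiplication by $K$ give

$$\ell^{3/2}\dot p(t)=h_x'(u)\cdot\partial\pi(\theta)+o(1),$$

uniformly over codewords and such $t$. By (B2), block $j$ dissipates

$$\ell^{-2}\big(\chi(x^j)+o(1)\big). \tag{E3}$$

### 3. Decoding, and the proof of Theorem 1(b)

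From the record $Y^j$ of block $j$ and a pair of endpoint states $i,i'$, form the vector $\zeta(i,Y^j,i')$ with entries $\bar Z_\ell(e_{rk})-\int e_{rk}^{\mathsf T}Jh_*$. Define it arbitrarily on impossible data. With the true endpoints, Lemma 2 shows that it converges in law to $x^j+\xi$, for each initial state.

The receiver does not know the endpoints, so it tries all of them. It accepts a codeword if some sequence $i_0,\dots,i_B$ satisfies

$$\sum_{j=1}^Bd\big(x^j,\zeta(i_{j-1},Y^j,i_j)\big)\ge B(I_0-3).$$

It outputs the accepted codeword if there is exactly one. We count three events as failures.

- *The transmitted codeword is rejected.* With the true endpoints and $\ell$ large, each summand has conditional mean at least $I_0-2$ given the previous blocks. This follows from (E2), Lemma 2 and dominated convergence. The Azuma–Hoeffding inequality bounds the probability of rejection by $e^{-2B/\Gamma^2}$.
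- *Another codeword is accepted.* Each other codeword is independent of the record. By (E2), Markov's inequality and a union bound over state sequences, it is accepted with probability at most $N^{B+1}3^Be^{-B(I_0-3)}$.
- *The transmitted codeword is too costly*, meaning $\sum_j\chi(x^j)>B(\mathbb E_\rho\chi+1)$. By Hoeffding's inequality, this has probability at most $e^{-2B/\Gamma^2}$.

Put $I_1=I_0-4-\ln(3N)$, $B=\lceil(b+2)/I_1\rceil$ and $\ell=\lfloor T/B\rfloor$. Draw $2\lceil e^b\rceil\le e^{BI_1}$ codewords. The mean failure probability is at most $2e^{-2B/\Gamma^2}+Ne^{-B}$.

Fix a codebook that does at least this well, and discard its worse half. Every remaining message has failure probability at most twice this bound. For large $b$, this is at most $e^{-c_\varepsilon b}<1$, so no costly codeword remains. By (E1) and (E3), every remaining codeword has

$$\Sigma\le\frac B{\ell^2}\Big(\frac{2A\nu^3}{3\pi}+2\Big).$$

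As $b\to\infty$ and $b/T\to0$, we have $\ell\to\infty$ and $B/\ell^2\sim b^3/(I_1^3T^2)$. Finally, by (E1),

$$\frac1{I_1^3}\Big(\frac{2A\nu^3}{3\pi}+2\Big)\to\frac{2\pi^2}{3A^2}\qquad(\nu\to\infty).$$

Choosing $\nu$ large and then $c_\varepsilon$ small completes the proof. ∎

## F. Analog signals

We prove Theorem 3. Put

$$b=\frac T\pi\sqrt{\mathrm{Prec}\,V},\qquad\epsilon=\sqrt{T/\mathrm{Prec}}.$$

Then $b\to\infty$ and $b/T\to0$. In the orthonormal basis $\sqrt{2/T}\sin(\pi(k-\frac12)t/T)$, the signal class is an ellipsoid with semiaxes $\mu_k=\epsilon b/(k-\frac12)$. The precision requirement reads $\mathbb E\|\hat x-x\|_2^2\le\epsilon^2$.

**Lower bound.** Draw $x$ uniformly from the section of the ellipsoid spanned by the first $k_1=\lfloor b\rfloor$ axes. By Stirling's formula, its differential entropy is

$$\sum_{k\le k_1}\ln\mu_k+\frac{k_1}2\ln\frac{2\pi e}{k_1}-O(\ln b).$$

The Gaussian maximum entropy bound shows that its conditional entropy given $Y$ is at most $\frac{k_1}2\ln(2\pi e\epsilon^2/k_1)$. Hence

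$$I(\lambda;Y)\ge I(x;Y)\ge\sum_{k\le k_1}\ln\frac b{k-\frac12}-O(\ln b)=b-O(\ln b).$$

As in the derivation of (4), Theorem 1(a) gives

$$\beta\mathcal P\ge(1-o(1))\frac{2\pi^2b^3}{3A^2T^3}=(1-o(1))\frac{2(\mathrm{Prec}\,V)^{3/2}}{3\pi A^2}.$$

**Upper bound.** We use the following known result [18]. For a real Hilbert-space ellipsoid with semiaxes asymptotic to $1/k$, the natural logarithm of the least number of balls of radius $r$ that cover it is asymptotic to $1/r$ as $r\to0$.

After rescaling, our ellipsoid is covered by $\exp[(1+o(1))b/(1-\eta)]$ balls of radius $(1-\eta)\epsilon$, for any fixed $\eta\in(0,1)$. Send the index of a ball containing $x$ using Theorem 1(b), and let $\hat x$ be the center of the decoded ball. Decoding errors add at most $e^{-c_\varepsilon b}(2\mu_1+\epsilon)^2=o(\epsilon^2)$ to the mean squared error, so the precision requirement is eventually met. Letting $\eta$ and $\varepsilon$ tend to zero matches the lower bound. ∎

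## G. Perfect adaptation

We prove Theorem 4.

**(i) implies (ii).** If $A=0$, then $J=0$ throughout $\Lambda$. Let $F$ be a bounded function of $k$ consecutive outputs, and let $F_m$ be the sum of its first $m$ translates. Differentiating the stationary expectation gives

$$m\,\partial\,\mathbb E_\lambda F=\operatorname{Cov}\big(F_m,\ \phi(X_0)+\hat S_{[0,m+k]}\big).$$

By mixing, $F_m$ has variance $O(m)$. Since $J=0$, the second argument has variance $o(m)$. Cauchy–Schwarz gives $\partial\,\mathbb E_\lambda F=0$. As $\Lambda$ is convex, $\mathbb E_\lambda F$ is constant.

**(ii) implies (iii).** Let $P_*$ be the common stationary law of the record, and fix a protocol. Let $M_j(y)_{ii'}$ be the joint density of $X_j=i'$ and $Y_j=y$ given $X_{j-1}=i$. Uniform noise and the last paragraph of Appendix B place all its entries in a fixed interval $[c,C]$.

By (B4), Pinsker's inequality and the upper bound on the detector density, $M_j(y)$ differs from the corresponding matrix at constant control $\theta$ by at most $C\Delta_j(\theta)$, where

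$$\Delta_j(\theta)^2=\int_{j-1}^j|\lambda-\theta|^2dt .$$

By Birkhoff's theorem, matrices with entries in $[c,C]$ contract Hilbert's projective metric by a uniform factor $\varrho<1$. This is the standard route to filter stability [19].

Compare two conditional densities of $Y_k$ given the earlier outputs: the true one, and the stationary one at $\theta_k=\theta(p(k))$. Iterating the contraction shows that they differ uniformly by at most

$$C\varrho^k+C\sum_{j\le k}\varrho^{k-j}\Delta_j(\theta_k).$$

By (ii), the second density is that of $P_*$, whatever the value of $\theta_k$. Both densities are bounded below, so their relative entropy is at most a constant times the square of this expression. By (B3), $\Delta_j(\theta_k)^2\le C(k-j+1)\Sigma_{[j-1,k]}$.

Let $P^Y_\lambda$ be the law of the record. The chain rule and Cauchy–Schwarz give

$$D(P^Y_\lambda\|P_*)\le C+C\sum_{j\le k\le T}\varrho^{k-j}(k-j+1)\,\Sigma_{[j-1,k]}\le C(1+\Sigma).$$

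Averaging over protocols proves (iii).

**(iii) implies (i).** If $A>0$, Theorem 1(b) with $b\to\infty$ and $T=\lceil b^2\rceil$ gives codes with $I\to\infty$ and $\Sigma\to0$. This contradicts (iii). ∎
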